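# On the existence theorem for mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational relation; KKM property; Open fibers; Maximal element

**Abstract.** We give a short proof of the existence theorem of Balaj and Luc for mixed variational relation problems. It needs no auxiliary inclusion problem. The three sufficient conditions for the KKM property that belong to the statement are derived from the classical KKM lemma, without local convexity, partitions of unity or selection theorems. The original proof tacitly treats a certain compact set as closed. We prove the theorem whenever this set is closed, in particular on Hausdorff spaces, and also on all regular spaces. A two-point example shows that it fails on arbitrary topological spaces.

## 1. Introduction

Let $X,Y,Z$ be nonempty sets. Given set-valued maps $Q_1,Q_2:X\rightrightarrows Y$ and $P_1,P_2:X\times Y\rightrightarrows Z$, and relations $r_1,r_2$ on $X\times Y\times Z$, Balaj and Luc [1] posed the following problem.

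**(I)** Find $\bar x\in X$ such that

(i) there is $\bar y\in Q_1(\bar x)$ with $r_1(\bar x,\bar y,z)$ true for every $z\in P_1(\bar x,\bar y)$;

(ii) $r_2(\bar x,y,z)$ is true whenever $y\in Q_2(\bar x)$ and $z\in P_2(\bar x,y)$.

This is a variational relation problem in the sense of Luc [2]. The main result of [1], Theorem 8, gives a solution when, among other hypotheses, a map $W$ associated with $r_1$ has the KKM property. Its statement also offers three concrete conditions that ensure this property.

The proof in [1] first solves an auxiliary inclusion problem and then translates (I) into it. A KKM condition is verified at each of these two stages. The concrete conditions are handled by three criteria quoted from Park [3] and from Jeng, Huang and Zhang [4]. We know of no other published proof of the theorem. The later work closest in spirit is that of Agarwal, Balaj and O'Regan [5], who treat two types of variational relation problems by fixed point theorems.

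Here we attach to each $x$ a set $S(x)$ that is empty exactly when $x$ solves (I). If no $S(x)$ is empty, the KKM property gives a point $x\in W(\operatorname{co}S(x))$, and one convex combination yields a contradiction. The three quoted criteria are replaced by a covering argument, carried out in full. Apart from elementary topology, the only result we use without proof is the KKM lemma for a simplex [6].

The simplification lies in the route, and the individual devices are known. The fibers of $S$ are the complements of the sets in formula (1) of [1], which go back to [2]. Defining such a map by two cases is customary for abstract economies [7,8]. Lemma 1 below is a familiar passage between KKM and coincidence statements (compare [9,10]). Lemma 2 is the finite form of the Fan–Browder theorem [11,12], whose application on a product is a classical way to obtain coincidences. The limit step in Proposition 3 follows Kakutani [13] and, for spaces that are not locally convex, Ha [14].

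Section 2 deals with the KKM property, and Section 3 proves the theorem. Section 4 tests two of its hypotheses on particular cases. When the KKM property is taken as a hypothesis, only Lemma 1 is needed from Section 2.

## 2. The KKM property

Set-valued maps may have empty values. The *fibers* of $S:X\rightrightarrows Y$ are the sets $S^{-1}(y)=\{x:y\in S(x)\}$. No separation axiom is assumed unless stated. A space is *regular* if each neighborhood of a point contains a closed neighborhood of that point. Every subset of a topological vector space is regular. We write $\Delta_n$ for the standard simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$.

**Definition 1** (see [1,9]). Let $X$ be a topological space, $Y$ a convex set and $W:Y\rightrightarrows X$. A map $\Gamma:Y\rightrightarrows X$ is *$W$-KKM* if $W(\operatorname{co}D)\subseteq\Gamma(D)$ for all finite $D\subseteq Y$. The map $W$ has the *KKM property* if, for every such $\Gamma$, the sets $\operatorname{cl}\Gamma(y)$ have the finite intersection property.

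Taking complements puts this definition in a more convenient form.

**Lemma 1.** *The KKM property of $W$ is equivalent to the following condition.*

**(C)** *If $S:X\rightrightarrows Y$ has open fibers, finitely many of which cover $X$, then $x\in W(\operatorname{co}S(x))$ for some $x\in X$.*

**Proof.** Let $W$ have the KKM property and let $S$ be as in (C). The closed sets $\Gamma(y)=X\setminus S^{-1}(y)$ lack the finite intersection property. Hence there are a finite set $D$ and a point $x\in W(\operatorname{co}D)$ with $x\notin\Gamma(D)$, that is, with $D\subseteq S(x)$.

Conversely, if the sets $\operatorname{cl}\Gamma(y)$ lack the finite intersection property, apply (C) with $S^{-1}(y)=X\setminus\operatorname{cl}\Gamma(y)$. We obtain $x\in W(\operatorname{co}D)$ for a finite $D\subseteq S(x)$. Then $x\notin\Gamma(D)$, so $\Gamma$ is not $W$-KKM. $\square$

The KKM lemma [6] states that closed sets $F_1,\dots,F_m\subseteq\Delta_m$ have a common point if each $t\in\Delta_m$ lies in some $F_j$ with $t_j>0$. We use it as follows.

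**Lemma 2.** *Let $E$ be a convex set in a topological vector space, let $u_1,\dots,u_m\in E$, and let $O_1,\dots,O_m$ be an open cover of $E$. Then some $u\in E$ satisfies $u\in\operatorname{co}\{u_j:u\in O_j\}$.*

**Proof.** Put $u(t)=\sum_jt_ju_j$. The closed sets $F_j=\{t\in\Delta_m:u(t)\notin O_j\}$ have no common point. Hence there is $t$ such that $u(t)\in O_j$ whenever $t_j>0$. $\square$

The next proposition contains all the cases of the criteria quoted in [1, Proposition 4] that the theorem requires.

**Proposition 3.** *Let $X,Y$ be nonempty convex sets in topological vector spaces, and let $W:Y\rightrightarrows X$ have nonempty convex values. Then $W$ has the KKM property in each of these cases:*

(i) *the graph of $W$ is convex;*

(ii) *the fibers of $W$ are open;*

(iii) *$X$ is compact and the graph of $W$ is closed.*

**Proof.** Let $S$ be as in (C). Choose $y_1,\dots,y_n\in Y$ and an open cover $G_1,\dots,G_n$ of $X$ with $G_i\subseteq S^{-1}(y_i)$. In case (iii), $X$ is compact and regular, so we may shrink the cover to have $\operatorname{cl}G_i\subseteq S^{-1}(y_i)$. Write $y(\lambda)=\sum_i\lambda_iy_i$ for $\lambda\in\Delta_n$. It suffices to find $x$ and $\lambda$ such that

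$$x\in W(y(\lambda)),\qquad y_i\in S(x)\ \text{ whenever }\lambda_i>0.\tag{1}$$

In case (i), pick $x_i\in W(y_i)$. Lemma 2 gives $x=\sum_i\lambda_ix_i$ with $x\in G_i$ whenever $\lambda_i>0$. Convexity of the graph yields (1).

For the other cases, consider any open cover $N_1,\dots,N_m$ of $\Delta_n$ and any $x_1,\dots,x_m\in X$. Apply Lemma 2 in $X\times\Delta_n$ to the points $(x_j,e_i)$ and the sets $G_i\times N_j$. It gives $(x,\lambda)$ with

$$x\in\operatorname{co}\{x_j:\lambda\in N_j\},\qquad x\in G_i\ \text{ whenever }\lambda_i>0.\tag{2}$$

In case (ii), compactness of $\Delta_n$ provides a finite cover by open sets of the form $N_j=\{\lambda:x_j\in W(y(\lambda))\}$. Since $W$ has convex values, (2) implies (1).

In case (iii), fix an integer $k\ge1$. Take for the $N_j$ the nonempty traces on $\Delta_n$ of the cubes $k^{-1}(a+(-1,1)^n)$, $a\in\mathbb Z^n$, and pick $x_j\in W(y(N_j))$. A point lies in at most $M=2^n$ of these cubes. So, repeating terms if necessary, the pair $(x^k,\lambda^k)$ given by (2) satisfies

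$$x^k=\sum_{l=1}^Mt^k_lw^k_l,\qquad w^k_l\in W(y(\mu^k_l)),\qquad\|\mu^k_l-\lambda^k\|_\infty<2/k$$

for some $t^k\in\Delta_M$ and $\mu_l^k\in\Delta_n$. As $M$ does not depend on $k$, compactness gives a subnet along which $\lambda^k\to\lambda$, $t^k\to t$ and $w^k_l\to w_l$ for every $l$. The graph is closed, so $w_l\in W(y(\lambda))$. Thus $x^k\to x:=\sum_lt_lw_l\in W(y(\lambda))$. If $\lambda_i>0$, then eventually $x^k\in G_i$, whence $x\in\operatorname{cl}G_i\subseteq S^{-1}(y_i)$. This proves (1). $\square$

## 3. Existence of solutions

From now on $X$ is a topological space, and $Y,Z$ are convex sets in topological vector spaces. We use the terminology of [1]. A relation is *convex*, *closed* or *open* if the set on which it holds is so. When a property is required only in certain variables, the others are fixed arbitrarily.

**Definition 2.** The relation $r_2$ is *$r_1$-KKM in $y,z$* if, whenever $r_1(x,y,z)$ holds and $(y,z)\in\operatorname{co}\{(y_1,z_1),\dots,(y_n,z_n)\}$, at least one $r_2(x,y_i,z_i)$ holds.

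**Definition 3.** The map $P_1$ is *$P_2$-convex in $y$* if

$$\sum_i\lambda_iP_2(x,y_i)\subseteq P_1\Big(x,\sum_i\lambda_iy_i\Big)$$

for all $x$ and all finite convex combinations with positive coefficients. A map $P$ on a convex set is *concave* if $P(\sum_i\lambda_iu_i)\subseteq\sum_i\lambda_iP(u_i)$ for all such combinations.

A map $P:T\rightrightarrows Z$ is *lower semicontinuous* if $\{t:P(t)\cap V\ne\emptyset\}$ is open for each open $V$. It is *upper semicontinuous* if $\{t:P(t)\subseteq V\}$ is open for each open $V$. Writing an open subset of $T\times Z$ as a union of open rectangles gives the following fact.

**(O)** If $P$ is lower semicontinuous and $O\subseteq T\times Z$ is open, then $\{t:(t,z)\in O\text{ for some }z\in P(t)\}$ is open.

Put

$$W(y)=\{x\in X:r_1(x,y,z)\text{ holds for all }z\in P_1(x,y)\},\qquad K=\{x\in X:x\in W(Q_1(x))\}.$$

Thus $K$ is the range of $W\cap Q_1^{-1}$, and it consists of the points satisfying part (i) of (I). The concrete conditions of [1, Lemma 7] are the following.

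**Lemma 4.** *Let $X$ be a convex set in a topological vector space, and let $W$ have nonempty values. Then $W$ has the KKM property in each of these cases:*

(i) *$P_1$ is concave and $r_1$ is convex;*

(ii) *$P_1$ is concave in $x$, upper semicontinuous and compact-valued, and $r_1$ is convex in $x,z$ and open in $y,z$;*

(iii) *$X$ is compact, $P_1$ is concave in $x$ and lower semicontinuous, and $r_1$ is closed and is convex in $x,z$.*

**Proof.** We check the corresponding cases of Proposition 3. Under (i), let $x_j\in W(y_j)$ for $j=1,2$, and let $(x,y)=\sum_j\lambda_j(x_j,y_j)$ be a convex combination with positive coefficients. Each $z\in P_1(x,y)$ equals $\sum_j\lambda_jz_j$ with $z_j\in P_1(x_j,y_j)$, so $r_1(x,y,z)$ holds. Hence $W$ has a convex graph. The same computation with $y_1=y_2$ gives convex values in all three cases.

Under (ii), let $x\in W(y)$. Since $P_1(x,y)$ is compact, $r_1(x,\cdot,\cdot)$ holds on an open rectangle $N\times V\supseteq\{y\}\times P_1(x,y)$. For $y'$ near $y$ we have $y'\in N$ and $P_1(x,y')\subseteq V$, so $x\in W(y')$. Hence the fibers are open.

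Under (iii), apply (O) to $P_1$ and the set where $r_1$ fails. It shows that the graph of $W$ has an open complement. $\square$

We come to Theorem 8 of [1]. Conditions (i)–(v) are the original ones. The assumption preceding them is implicit in [1], where the sets in formula (1) are asserted to be closed although $K$ is only assumed compact. Example 6 shows that it cannot be omitted.

**Theorem 5.** *Let $K$ be closed (which follows from* (v) *if $X$ is Hausdorff), or let $X$ be regular. Suppose that:*

(i) *$P_1$ is $P_2$-convex in $y$, and $P_2$ is lower semicontinuous in $x$;*

(ii) *the values of $Q_2$ are nonempty, its fibers are open, and $X\setminus Q_2^{-1}(y_0)$ is compact for some $y_0\in Y$;*

(iii) *$\operatorname{co}Q_2(x)\subseteq Q_1(x)$ for every $x\in X$;*

(iv) *$r_2$ is $r_1$-KKM in $y,z$ and closed in $x,z$;*

(v) *$K$ is compact, and $W$ has the KKM property (as it does in each case of Lemma 4).*

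*Then* (I) *has a solution.*

**Proof.** Suppose there is no solution, and assume first that $K$ is closed. Set

$$B(x)=\{y\in Y:r_2(x,y,z)\text{ fails for some }z\in P_2(x,y)\},$$

$$S(x)=\begin{cases}Q_2(x)\cap B(x)&\text{if }x\in K,\\ Q_2(x)&\text{if }x\notin K.\end{cases}$$

A point with $S(x)=\emptyset$ would lie in $K$ and solve (I). Hence the fibers

$$S^{-1}(y)=Q_2^{-1}(y)\cap\big(B^{-1}(y)\cup(X\setminus K)\big)$$

cover $X$. They are open, because $B^{-1}(y)$ is open by (i), (iv) and (O). The fiber over $y_0$ contains every point outside the compact set $K\cup(X\setminus Q_2^{-1}(y_0))$, so finitely many fibers cover $X$.

By (C) there are $x\in X$ and a convex combination $y=\sum_i\lambda_iy_i$, with $\lambda_i>0$ and $y_i\in S(x)$, such that $x\in W(y)$. Condition (iii) gives $y\in Q_1(x)$, so $x\in K$. Therefore each $y_i$ lies in $B(x)$, and we can choose $z_i\in P_2(x,y_i)$ for which $r_2(x,y_i,z_i)$ fails. By (i), $z=\sum_i\lambda_iz_i$ belongs to $P_1(x,y)$. Since $x\in W(y)$, the relation $r_1(x,y,z)$ holds, contradicting (iv).

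If instead $X$ is regular, every open set containing the compact set $K$ contains $\operatorname{cl}K$. Thus $\operatorname{cl}K$ is compact and, like $K$, lies in the open set $\bigcup_y\big(Q_2^{-1}(y)\cap B^{-1}(y)\big)$. Define $S$ with $\operatorname{cl}K$ in place of $K$. Its values are again nonempty, and the same argument applies. $\square$

**Remark 1.** In the setting of Lemma 4 the space $X$ is automatically regular. The three concrete forms of the theorem therefore hold exactly as stated in [1], even if the vector spaces are neither Hausdorff nor locally convex.

## 4. Particular cases

In both examples $Z=\{0\}$ and $P_1=P_2\equiv\{0\}$. Condition (i) of Theorem 5 then holds, and we drop $z$ from the notation. The first example shows that (i)–(v) alone are not sufficient.

**Example 6.** Let $X=\{a,b\}$ with open sets $\emptyset,\{a\},X$, and let $Y=[0,1]$. Take $Q_1=Q_2=Q$, where

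$$Q(a)=[0,1],\qquad Q(b)=\{1\}.$$

Let $r_1(a,y)$ hold exactly when $y>0$, and $r_1(b,y)$ exactly when $y=0$. Let $r_2$ fail only at $(a,0)$.

Every fiber of $Q$ is $\{a\}$ or $X$, and every subset of $X$ is compact. Conditions (ii) and (iii) follow. The relation $r_2$ is closed in $x$ because $\{b\}$ is closed. If all $r_2(x,y_i)$ fail, then $x=a$ and all $y_i=0$, and $r_1(a,0)$ fails too. This gives (iv).

We have $W(0)=\{b\}$ and $W(y)=\{a\}$ for $y>0$. Given $S$ as in (C), choose $y\in S(b)$. Its fiber is open and contains $b$, so it equals $X$. The point $x$ of $W(y)$ therefore belongs to $W(S(x))$. This gives (v).

However, $K=\{a\}$, while $0\in Q_2(a)$ and $r_2(a,0)$ fails. So (I) has no solution.

The second example shows that the KKM property cannot be replaced by a weaker requirement on $W$ alone.

**Example 7.** Let $X$ be a compact Hausdorff space, and let $W:Y\rightrightarrows X$ be any map without the KKM property. Choose $S$ for which (C) fails, and put $Q_2(x)=S(x)$ and $Q_1(x)=\operatorname{co}S(x)$. Let $r_1(x,y)$ mean $x\in W(y)$, and let $r_2$ always hold. Then $K=\emptyset$. All the other hypotheses of Theorem 5 are satisfied, and (I) has no solution.

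## References

[1] M. Balaj, D.T. Luc, On mixed variational relation problems, Comput. Math. Appl. 60 (2010) 2712–2722.

[2] D.T. Luc, An abstract problem in variational analysis, J. Optim. Theory Appl. 138 (2008) 65–76.

[3] S. Park, Generalizations of Ky Fan's matching theorems and their applications, J. Math. Anal. Appl. 141 (1989) 164–176.

[4] J.C. Jeng, Y.Y. Huang, H.L. Zhang, Characterization of maps having the KKM property, Soochow J. Math. 28 (2002) 329–338.

[5] R.P. Agarwal, M. Balaj, D. O'Regan, A unifying approach to variational relation problems, J. Optim. Theory Appl. 155 (2012) 417–429.

[6] B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, Fund. Math. 14 (1929) 132–137.

[7] A. Borglin, H. Keiding, Existence of equilibrium actions and of equilibrium: a note on the "new" existence theorems, J. Math. Econom. 3 (1976) 313–316.

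[8] N.C. Yannelis, N.D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Econom. 12 (1983) 233–245.

[9] T.H. Chang, C.L. Yen, KKM property and fixed point theorems, J. Math. Anal. Appl. 203 (1996) 224–235.

[10] S. Park, Coincidence points and maximal elements of multifunctions on convex spaces, Comment. Math. Univ. Carolin. 36 (1995) 57–67.

[11] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[12] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[13] S. Kakutani, A generalization of Brouwer's fixed point theorem, Duke Math. J. 8 (1941) 457–459.

[14] C.W. Ha, Minimax and fixed point theorems, Math. Ann. 248 (1980) 73–77.
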